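# Exploration by Reward Noise in the Alternate Policy Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternate policy gradient (PG) estimator of Garg et al. (2022) updates only the preference of the sampled action, so that reward noise can shake a softmax policy out of saturation. We ask whether this noise is a complete exploration mechanism by itself. It is, provided that the baseline stepsize $\beta_t$ decays slowly. On a $K$-armed bandit with noisy rewards, the regret is almost surely asymptotic to $(1-1/K)\,\sigma\sqrt{\log(T\beta_T)/\beta_T}$, where $\sigma^2$ is the reward variance of the best action. This formula depends on neither the reward gaps nor the policy stepsize, and it holds even for a fully greedy policy. For $\beta_t=t^{-\kappa}$, the worst-case time to recover from a saturation of depth $L$ is $L^{2^{m-1}/\kappa+o(1)}$, where $m$ is the number of distinct mean rewards. The regular estimator needs time exponential in $L$. The same mechanism makes a greedy tabular actor-critic, with no bonus or optimism, converge in finite-horizon MDPs with noisy rewards.

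## 1 INTRODUCTION

A softmax policy that has concentrated on a poor action receives almost no gradient. Garg et al. (2022) addressed this with the *alternate estimator*, which drops the normalization term from the usual likelihood ratio estimator, called the *regular estimator*. Their explanation is that reward noise keeps moving the preference of the saturated action until other actions get a turn.

Their analysis covers single updates at a corner of the simplex and expected updates with a frozen baseline. They leave open what happens when the baseline is learned. They also report, in a closing remark, that the estimator keeps learning at policy stepsizes as large as $2^{16}$. At such stepsizes the policy is essentially deterministic, and the softmax contributes almost no exploration.

This suggests a question. *Can reward noise do all of the exploring, and at what cost?* We answer it for the algorithm of Garg et al. with one change: the stepsize of the running-average baseline decays. Some change is needed, because with a constant baseline stepsize the updates at a corner telescope and there is no random walk. Once it decays, the baseline stepsize sets the amount of exploration, and the policy stepsize drops out of the leading term.

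**Contributions:** We prove three results. Each holds for every policy stepsize, including the greedy limit.

1. We find the regret in bandits with its exact constant (Theorem 1). It can be made as close to logarithmic as desired almost surely, and polylogarithmic in expectation, without knowing the gaps or the noise level.
2. We find the exact polynomial exponent of the time needed to recover from saturation (Theorem 2). Each intermediate reward level squares this time.
3. We extend the almost sure result to online actor-critic in finite-horizon MDPs (Theorem 3).

## 2 PRELIMINARIES

### Gradient Bandits

There are $K\ge2$ actions. Choosing $A_t$ yields the reward $R_t=r(A_t)+z_t$. Given the past and $A_t=a$, the noise $z_t$ has a fixed sub-Gaussian law with mean zero and variance $\sigma(a)^2>0$. We assume a unique optimal action $a^*$ and write $\Delta(a)=r(a^*)-r(a)$. The distinct mean rewards are $\mu_1<\dots<\mu_m=r(a^*)$.

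Let $N_{s,t}(a)$ count the times in $(s,t]$ at which $a$ is chosen, and put $N_t(a)=N_{0,t}(a)$. The regret is $\mathrm{Reg}_T=\sum_a\Delta(a)N_T(a)$.

### The Alternate Estimator with a Learned Baseline

With policy stepsize $\alpha$, the alternate estimator updates the action preferences by $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}+\alpha(R_t-b_{t-1})\mathbf e_{A_t}$. In terms of $\mathbf x_t=\boldsymbol\theta_t/\alpha$, the algorithm is

$$
\begin{aligned}
&\mathbb P(A_t=a\mid\text{past})\propto e^{\alpha x_{t-1}(a)},\\
&\mathbf x_t=\mathbf x_{t-1}+(R_t-b_{t-1})\,\mathbf e_{A_t},\\
&b_t=b_{t-1}+\beta_t(R_t-b_{t-1}).
\end{aligned}\tag{1}
$$

We allow $\alpha=\infty$, which means that $A_t$ maximizes $x_{t-1}$, with ties broken by any fixed rule. The initial values $\mathbf x_0$ and $b_0$ are arbitrary.

We call $w_t=1/\beta_t$ the *window* of the baseline. Unless stated otherwise, we assume that for some $\kappa\in(0,1)$,

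$$
w_1=1,\qquad 0\le w_{t+1}-w_t\le\kappa w_t/t,\qquad w_t/\log t\to\infty.\tag{2}
$$

Two examples are the *polynomial window* $w_t=t^\kappa$ and the *logarithmic window* $w_t=\min\{\sqrt t,(1+\log t)^p\}$ with $p>1$. The second satisfies (2) with $\kappa=1/2$, because $(1+\log t)^p<\sqrt t$ implies $p\le(1+\log t)/2$.

## 3 ALTERNATE GRADIENT BANDITS WITH A GROWING WINDOW

We first explain why the window must grow, and then state the two bandit theorems. The proofs are in §A–§C.

### A Constant Window Does Not Give a Random Walk

**Example 1.** Suppose that only action $a$ is being chosen. Each step changes $x(a)$ by $R_t-b_{t-1}=w_t(b_t-b_{t-1})$. If the window is a constant $w$, then
$$x_t(a)-x_0(a)=w(b_t-b_0).$$
The preference is tied to the baseline and only fluctuates, on the scale $\sigma(a)\sqrt w$.

**Proposition 1.** *Let the rewards and $b_0$ lie in $[0,1]$, and let $\alpha<\infty$. Suppose that $x_0(a)\ge x_0(a')+L$ for all $a'\ne a$. Use either the regular estimator $(R_t-b_{t-1})(\mathbf e_{A_t}-\boldsymbol\pi)$ with any baseline in $[0,1]$, or the alternate estimator with a constant $\beta\in(0,1]$. Then, with probability at least $1/2$, only $a$ is chosen during the first $\lfloor ce^{\alpha L}\rfloor$ steps, where $c>0$ does not depend on $L$.*

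### Reward Noise Suffices at Every Policy Stepsize

With a growing window, the fluctuations of the leading preference grow too. Their deepest dip by time $T$ is described by
$$\phi_T=\sigma(a^*)\sqrt{w_T\log(T/w_T)}.$$

**Theorem 1 (Exact regret).** *For every $\alpha\in(0,\infty]$ and every initialization, almost surely,*
$$
\Delta(a)N_T(a)\sim\frac{\phi_T}{K}\quad\text{for each }a\ne a^*,
\qquad\text{and hence}\qquad
\mathrm{Reg}_T\sim\Big(1-\frac1K\Big)\phi_T .
$$
*For polynomial windows, and for logarithmic windows with $p>2^{m+1}$, we also have $\mathbb E[\mathrm{Reg}_T]\sim(1-1/K)\phi_T$.*

Informally, the constant arises as follows. A sub-optimal action is tried when the sum of the preferences dips to a new low. At that moment all $K$ preferences are nearly equal, so each is about $-\phi_T/K$. The preference of a sub-optimal action is also about $-\Delta(a)N_T(a)$.

For the logarithmic window, $\phi_T\sim\sigma(a^*)(\log T)^{(p+1)/2}$. More generally, the almost sure regret can be brought within an arbitrarily slowly growing factor of $\log T$.

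The noise assumption cannot simply be dropped. If $\alpha=\infty$, a noiseless action starts strictly in the lead, and $b_0$ equals its reward, then that action is chosen forever.

### Recovery from Saturation Takes Polynomial Time

Let the *recovery time* $\tau$ be the last $t\ge0$ with $N_t(a^*)\le t/2$.

**Theorem 2 (Recovery time).** *Let $w_t=t^\kappa$ and $\alpha\in[\alpha_0,\infty]$, where $\alpha_0>0$. There are constants $C,c>0$, depending only on the reward distributions, $\kappa$, $b_0$ and $\alpha_0$, such that the following hold.*

***(1)** If $L,\lambda\ge1$ and $\|\mathbf x_0\|_\infty\le L$, then with probability at least $1-e^{-\lambda}$,*
$$\tau\le C\big(L+\lambda^{2/(1-\kappa)}\big)^{2^{m-1}/\kappa}.$$

***(2)** For all large $L$, there is an $\mathbf x_0$ with $\|\mathbf x_0\|_\infty\le L$ such that, with probability at least $1-1/L$, action $a^*$ is not chosen before time $c\,(L/\log L)^{2^{m-1}/\kappa}$.*

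The exponent comes from the lag of the baseline. A lead of size $L$ survives until the fluctuations $\sqrt{w_t}$ reach it, that is, until $w_t\approx L^2$. If a better but still sub-optimal action then takes over, the baseline is pessimistic for about $w_t$ steps. The new leader gains a lead of order $L^2$, which survives until $w_t\approx L^4$. This can happen once for each sub-optimal reward level.

## 4 ALTERNATE ACTOR-CRITIC FOR MDPs

Consider an undiscounted episodic MDP with finitely many states and actions. The states are arranged in layers $1,\dots,H$, and each episode visits one state per layer. Let $v_*$ and $q_*$ be the optimal value functions, and put $\Delta(s,a)=v_*(s)-q_*(s,a)$.

We assume that every state $s$ has $K_s\ge2$ actions and a unique optimal one. We also assume that, given any $(s,a)$, the target $R+v_*(S')$ is sub-Gaussian with positive variance. Independent Gaussian reward noise, for instance, ensures this. Write $\sigma_s^2$ for this variance at the optimal action of $s$.

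We use tabular online actor-critic with the alternate estimator. Fix $0<\kappa_1<\dots<\kappa_H<1$. On its $n$th visit to a state $s$ in layer $h$, the agent draws $A$ with probability proportional to $e^{\alpha x(s,A)}$, or greedily if $\alpha=\infty$. It observes $R$ and $S'$, computes the TD error $e=R+\hat v(S')-\hat v(s)$, and updates
$$x(s,A)\leftarrow x(s,A)+e,\qquad \hat v(s)\leftarrow\hat v(s)+n^{-\kappa_h}e.$$
Terminal states have value zero.

**Theorem 3.** *For every $\alpha\in(0,\infty]$ and every initialization, the following hold almost surely. Every reachable state $s$ is visited infinitely often, and $\hat v(s)\to v_*(s)$. If $s$ is in layer $h$, a sub-optimal action $a$ is chosen*
$$(1+o(1))\,\frac{\sigma_s\sqrt{(1-\kappa_h)\,n^{\kappa_h}\log n}}{K_s\,\Delta(s,a)}$$
*times in the first $n$ visits to $s$. In particular, the sum of the gaps $\Delta(S,A)$ over $T$ episodes is $O(T^{\kappa_H/2}\sqrt{\log T})$.*

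The exponent $\kappa_H/2$ can be made as small as desired. Longer windows in deeper layers make the critic's error there smaller than the fluctuations that drive exploration one layer earlier. The proof is in §D.

## 5 RELATED WORKS

Garg et al. (2022) introduced the estimator studied here and proposed reward noise as its means of escape. In bandits, their update coincides with reinforcement comparison (Sutton and Barto, 1998), for which Kuleshov and Precup (2014) noted the lack of a regret analysis. The allocation $N_T(a)\propto1/\Delta(a)$ in Theorem 1 has the same form as their frozen-baseline fixed point $\pi^*(a)\propto1/(b-r(a))$.

The regular estimator is much better understood. It converges almost surely for any constant stepsize, with logarithmic pathwise regret (Mei et al., 2024). The guarantees on *expected* regret of Mei et al. (2023), Baudry et al. (2025), Lattimore (2026a,b) and Jia and Ouyang (2026) require a stepsize that is small relative to the gaps. Baudry et al. show that logarithmic expected regret can fail otherwise. With a well-tuned stepsize, these results give smaller asymptotic regret than ours. Theorem 1 needs no condition on the policy stepsize, and Proposition 1 rules out any analogue of Theorem 2(1) for the regular estimator. Mei et al. (2020) and Mei and Osband (2026) speed up escape from corners by changing the parameterization or gating the update, and their escape guarantees concern exact gradients.

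Two other lines of work resemble the greedy case. Gilboa and Schmeidler (1996) choose the action with the largest cumulative reward relative to an aspiration level. They obtain optimality by deliberately raising that level infinitely often. The idea that fluctuations in the leader's rewards can drive exploration appears in subsampling algorithms (Chan, 2020; Baudry et al., 2020), which store past rewards and compare subsamples. Finally, Lemma 7 is an exponentially weighted version of the increment laws of Csörgő and Révész (1979).

## 6 CONCLUSIONS

With a slowly growing baseline window, reward noise does all the exploring that the alternate estimator needs. The window sets both the regret and the speed of recovery from saturation. The policy stepsize affects neither the leading term of the regret nor the recovery exponent. This gives one setting in which learning at arbitrarily large policy stepsizes is provable.

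**Limitations and Future Work:** Our results are theoretical and tabular. They assume unique optimal actions and noise in every action. The time at which the asymptotics of Theorem 1 set in depends on the gaps, and Theorem 2(2) shows that the transient can be very long when there are many reward levels. We therefore make no minimax claim. Condition (2) excludes the sample-average baseline $\beta_t=1/t$. It would be interesting to treat that case, and to obtain finite-time bounds in MDPs.

---

# Supplementary Material

## A The Baseline and the Noise

Positive constants $C,c$ may change from line to line. They may depend on the reward distributions, the window, $b_0$, a lower bound on $\alpha$, and the parameters $\varepsilon,\zeta$ below. They never depend on $\mathbf x_0$, $L$, $\lambda$ or time. We write
$$
d=\min_i(\mu_{i+1}-\mu_i),\quad D=\mu_m-\mu_1,\quad \delta=\frac{1-\kappa}2,
$$
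$$
w'_t=w_{t+1}-w_t,\quad \ell_n=\lceil w_{2n}\log^2n\rceil,\quad X_t=\sum_ax_t(a).
$$
We realize the noise by drawing an independent $z_t(a)$ for every time and action, and setting $z_t=z_t(A_t)$.

### A.1 The Baseline as a Linear Filter

Define
$$
\Pi(s,t)=\prod_{v=s+1}^t\Big(1-\frac1{w_v}\Big),\qquad
k(u,t)=\prod_{v=u}^{t-1}\frac{w_{v+1}-1}{w_v},\qquad
j(u,t)=\sum_{v=u}^{t-1}\frac{w'_v}{w_v}k(u,v).
$$
Then $\Pi(0,t)=0$ for $t\ge1$, and $\Pi(u,t)=w_uk(u,t)/w_t$ for $u\ge1$. Unrolling (1) gives the convex combination
$$
b_t=\Pi(s,t)\,b_s+\frac1{w_t}\sum_{s<u\le t}k(u,t)R_u.\tag{3}
$$
The filtered noise processes are
$$Y_t=\sum_{u\le t}k(u,t)z_u,\qquad J_t=\sum_{u\le t}j(u,t)z_u,\qquad W_t=Y_t-J_t.$$

**Lemma 1.**

*(a) $w_t\le\min\{t,3t^\kappa\}$, the ratio $w_t/t$ is nonincreasing, $w'_t\le\kappa$, and $w'_t\to0$.*

*(b) $k(u,t)\in[0,1]$ is nondecreasing in $u$, $\sum_{u\le t}k(u,t)=w_t$, and*
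$$1-(t-u)/w_u\le k(u,t)\le e^{-(1-\kappa)(t-u)/w_t}.$$
*In particular, $\sum_{u\le t-\ell_n}k(u,t)\le n^{-2}$ for large $n$ and $t\le2n$.*

*(c) $0\le j(u,t)\le Cw_u/u$ and $\sum_{u\le t}j(u,t)^2\le Cw_t^{1-\delta}$. For $1\le s\le t$, we have $\sum_{u\le s}[k(u,t)+j(u,t)]\le Cw_s$.*

*(d) For every real $\mu$ and $t\ge1$,*
$$
X_t=X_0+\mu-b_0+\sum_{u\le t}[k(u,t)-j(u,t)]\,(r(A_u)-\mu)+W_t.\tag{4}
$$
*Moreover, $W_t=\sum_{u\le t}(z_u-Y_{u-1}/w_{u-1})$, where $Y_0/w_0$ is read as $0$.*

*Proof.* Part (a) follows from $w_{t+1}/w_t\le1+\kappa/t$. Part (b) follows from (3) with $s=0$, and from writing the factors of $k$ as $1-(1-w'_v)/w_v\in[0,1]$.

For (c), we have $k(u,v)-k(u,v+1)\ge(1-\kappa)k(u,v)/w_v$. Hence $\sum_{v\ge u}k(u,v)/w_v\le1/(1-\kappa)$. Since $w'_v\le\kappa w_u/u$ for $v\ge u$, this gives $j(u,t)\le Cw_u/u$. Next, $(w_u/u)^2\le Cw_t^{1-\delta}u^{\kappa(1+\delta)-2}$ for $u\le t$, and $\kappa(1+\delta)<1$. Finally, $\sum_{u\le s}k(u,v)=w_sk(s,v)$ for $v\ge s$. Therefore $\sum_{u\le s}k(u,t)\le w_s$ and $\sum_{u\le s}j(u,t)\le w_s+w_s/(1-\kappa)$.

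For (d), note that $X_u-X_{u-1}=w_u(b_u-b_{u-1})$. Summation by parts gives
$$X_t-X_0=w_t(b_t-\mu)-(b_0-\mu)-\sum_{v=1}^{t-1}w'_v(b_v-\mu).$$
Substituting (3) proves (4). The same computation, applied to $Y_u/w_u$ in place of $b_u$, gives the formula for $W_t$. ∎

### A.2 Concentration and Anti-concentration

For $\lambda\ge1$, put $\Lambda_t=\lambda+\log t$. The *grid of $n$* is the set of times $n+\ell_n,n+2\ell_n,\dots$ that are at most $2n$.

**Lemma 2.** *Fix $\zeta\in(0,\delta]$. With probability at least $1-e^{-\lambda}$, the following hold for all actions $a$ and all $0\le s<t$.*

*(i) $x_{t-1}(A_t)\ge\max_{a'}x_{t-1}(a')-C\Lambda_t$.*

*(ii) $\big|\sum_{s<u\le t,\,A_u=a}z_u\big|\le C\sqrt{N_{s,t}(a)\Lambda_t}$, and likewise with $z_u(a^*)$ in place of $z_u$.*

*(iii) $|Y_t|\le C\sqrt{w_t\Lambda_t}$ and $|J_t|\le C\sqrt{w_t^{1-\delta}\Lambda_t}$.*

*(iv) For every $n$ with $w_n\ge C\lambda^{1/\delta}$, at least $n^{1-\zeta}/w_n$ times $t$ in the grid of $n$ satisfy $W_t\le-c\sqrt{w_n\log n}$.*

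*Proof.* The chosen action trails the leader by more than $y$ with probability at most $Ke^{-\alpha y}$. A union bound gives (i).

Let $\nu^2$ be a common sub-Gaussian variance proxy. For (ii), fix $N\ge1$ and put $\xi=\pm\sqrt{\Lambda_t/N}$. Apply Markov's inequality to
$$\exp\Big(\xi\sum_{s<u\le t,\,A_u=a}z_u-\nu^2\xi^2N_{s,t}(a)/2\Big),$$
whose mean is at most one, on the event $N_{s,t}(a)=N$. Then take a union bound over $a,s,t,N$. Part (iii) follows from the sub-Gaussian martingale tail bound, Lemma 1(b,c), and a union bound. We choose the constants so that each of (i)–(iii) fails with probability at most $e^{-\lambda}/4$.

For (iv), consider a sum $Z=\sum c_uz_u$ over $N$ consecutive times, with deterministic $c_u\in[1/2,1]$. Conditionally on the past, $\mathbb EZ=0$, $\mathbb EZ^2\ge cN$ and $\mathbb EZ^4\le CN^2$. Hölder's inequality gives $\mathbb E\max(-Z,0)=\frac12\mathbb E|Z|\ge c\sqrt N$. By the Paley–Zygmund inequality, $Z\le-c\sqrt N$ with conditional probability at least some constant $p_0\in(0,1)$.

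Now let $n$ be large and let $t$ be in its grid. Put
$$F_t=\sum_{t-\ell_n<u\le t}k(u,t)z_u,\qquad G=\Big\lfloor\frac{\zeta\log n}{4\log(1/p_0)}\Big\rfloor.$$
Split off the last $G$ blocks of $\lfloor w_n/(2G)\rfloor$ terms each. Their coefficients lie in $[1/2,1]$ by Lemma 1(b).

By Chebyshev's inequality, the earlier terms sum to at most $C\sqrt{w_n}$ with conditional probability at least $1/2$. After that, all $G$ block sums are at most $-c\sqrt{w_n/G}$ with conditional probability at least $p_0^G\ge n^{-\zeta/4}$. So, given the past at time $t-\ell_n$, we have $F_t\le-2c\sqrt{w_n\log n}$ with probability at least $n^{-\zeta/2}$, for a suitable $c$.

The number of such grid times stochastically dominates a binomial variable with mean at least $2n^{1-\zeta}/w_n$. By Chernoff's bound, it is below $n^{1-\zeta}/w_n$ with probability at most $e^{-n^\delta/12}$. These probabilities sum to at most $e^{-\lambda}/4$ over $n\ge C\lambda^{1/\delta}$.

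Finally, (ii), (iii) and Lemma 1(b) give $|W_t-F_t|\le C\sqrt{w_n^{1-\delta}\Lambda_{2n}}$. This is at most $c\sqrt{w_n\log n}$ once $w_n\ge C\lambda^{1/\delta}$. ∎

## B Pathwise Analysis

Fix $0<\varepsilon\le d/(24K)$, and let $L\ge\max\{1,\|\mathbf x_0\|_\infty\}$. A path is *good* if, for some $\lambda\ge1$, it satisfies:

- **(G1)** statement (i) of Lemma 2;
- **(G2)** $\big|\sum_{s<u\le t,\,A_u=a}z_u\big|\le\varepsilon N_{s,t}(a)+C\Lambda_t$ for all $a$ and $s<t$;
- **(G3)** statement (iv) of Lemma 2, with $\log^2n$ in place of $n^{1-\zeta}/w_n$.

The event of Lemma 2 implies all three, for every $\varepsilon$. This section is deterministic and concerns a good path.

Call a time $t$ *late* if $w_t\ge C_0(L+\lambda^{1/\delta})$, where $C_0$ is a large constant. By (2) and Lemma 1(a), we can make $\Lambda_t/w_t$ and $w_t/t$ as small as we need at all late times by increasing $C_0$. In particular,
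$$
\Pi(s,t)\le e^{-t/(2w_t)}\le\varepsilon/D\qquad\text{if $s$ is late and }t\ge2s.\tag{5}
$$

### B.1 Basic Estimates

**Lemma 3.**

*(a) $x_t(A_t)\ge\max_ax_t(a)-C\Lambda_t$.*

*(b) If $b_u\le r(a)-2\varepsilon$ for $s\le u<t$, then $x_t(a)\ge x_s(a)+\varepsilon N_{s,t}(a)-C\Lambda_t$. If $b_u\ge r(a)+2\varepsilon$ for $s\le u<t$, then $x_t(a)\le x_s(a)-\varepsilon N_{s,t}(a)+C\Lambda_t$.*

*(c) If $t$ is late and $0\le s\le t$, then*
$$\Big|b_t-\Pi(s,t)b_s-\frac1{w_t}\sum_{s<u\le t}k(u,t)r(A_u)\Big|\le2\varepsilon.$$
*In particular, $\mu_1-2\varepsilon\le b_t\le\mu_m+2\varepsilon$.*

*(d) If $t$ is late and $u\le t$, then $|W_u|\le Cw_t$ and $|x_u(a)|\le Cw_t$ for all $a$.*

*Proof.* By (G2) and (3), $|R_t-b_{t-1}|\le C\Lambda_t$. Together with (G1), this gives (a). Part (b) is immediate from (1) and (G2).

Since $k(\cdot,t)$ is nondecreasing and lies in $[0,1]$, the sum $\sum_{s<u\le t}k(u,t)z_u$ is a nonnegative combination of tail sums $\sum_{v<u\le t}z_u$, with total weight at most one. Applying (G2) to each tail sum bounds it in absolute value by $\varepsilon w_t+C\Lambda_t$. This proves (c).

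The same bound gives $|Y_v|\le C(w_v+\lambda)$ for all $v$. Since $J_u=\sum_{v<u}w'_vY_v/w_v$, we get $|W_u|\le C(w_t+\lambda\log w_t)\le Cw_t$. By (4), $|X_u|\le Cw_t$ for $u\le t$.

Let $-F$ be the smallest value taken by any preference up to time $t$. If $F>L$, this value is first attained at a time $u$ when that action is chosen. Part (a) then gives $X_u\le-KF+C\Lambda_t$. So $F\le Cw_t$ in either case. Finally, $x_u(a)\le X_u+(K-1)F\le Cw_t$. ∎

### B.2 The Baseline Climbs One Reward Level at a Time

In Lemmas 4 and 5, fix $i<m$. Call an action *high* if $r(a)\ge\mu_{i+1}$ and *low* otherwise.

**Lemma 4 (No falling back).** *Let $s$ be late, let $t_0\ge s$, and suppose that $b_{t_0}>\mu_i+8\varepsilon$. Suppose also that $t_0\ge2s$, or that a high action is chosen during $[s,t_0]$. Then*
$$b_t\ge\mu_i+2\varepsilon\ \text{ for all }t\ge t_0,\qquad b_t\ge\mu_{i+1}-5\varepsilon\ \text{ for all }t\ge2t_0.$$

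*Proof.* If no high action were chosen during $[s,t_0]$, then Lemma 3(c) and (5) would give $b_{t_0}\le\mu_i+4\varepsilon$. So let $s_0$ be the last time in $[s,t_0]$ at which a high action is chosen. Lemma 3(c) gives $\Pi(s_0,t_0)(b_{s_0}-\mu_i)>6\varepsilon$, and hence $b_{s_0}>\mu_i+6\varepsilon$.

We argue by induction on $t>s_0$, assuming that $b_v\ge\mu_i+2\varepsilon$ for $s_0\le v<t$. Write $x^+_u$ for the largest preference of a high action at time $u$. For $u\in[s_0,t]$, let $v\in[s_0,u]$ be the last time at which a high action is chosen. By Lemma 3(b) and 3(a), every low action $a$ satisfies
$$
x_u(a)\le x_v(a)+C\Lambda_t\le x_v(A_v)+C\Lambda_t\le x_u^++C\Lambda_t.\tag{6}
$$

Now take the smallest $u\in[s_0,t]$ such that $b_v\le\mu_{i+1}-2\varepsilon$ for all $u\le v<t$. By Lemma 3(b), $x_v^+\ge x_u^+-C\Lambda_t$ throughout $[u,t]$. Suppose that a low action $a$ is chosen in $(u,t]$, for the last time at $v$. Then Lemma 3(a,b) and (6) give
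$$x_u^+-C\Lambda_t\le x_v(a)\le x_u^++C\Lambda_t-\varepsilon N_{u,t}(a).$$
So low actions are chosen at most $C\Lambda_t$ times in $(u,t]$. Because $t$ is late, these choices, and one more, lower the weighted average in Lemma 3(c) by at most $\varepsilon$.

If $u>s_0$, then $b_{u-1}>\mu_{i+1}-2\varepsilon$. Lemma 3(c), started at $u-1$, gives $b_t\ge\mu_{i+1}-5\varepsilon$. If $u=s_0$, it gives
$$b_t\ge\Pi(s_0,t)b_{s_0}+(1-\Pi(s_0,t))\mu_{i+1}-3\varepsilon.$$
In both cases $b_t\ge\mu_i+2\varepsilon$, which completes the induction. When $t\ge2s_0$, (5) shows that $b_t\ge\mu_{i+1}-5\varepsilon$ in both cases. ∎

**Lemma 5 (Noise forces progress).** *There is a constant $C_1$ with the following property. Let $s$ be late, and suppose that $b_t\ge\mu_i-5\varepsilon$ for all $t\ge s$. If $w_n\ge C_1w_s^2$, then $b_t\ge\mu_{i+1}-5\varepsilon$ for all $t\ge4n$.*

*Proof.* For large $C_1$, we have $n\ge4s$. By Lemma 4, it suffices to find a time in $[2s,2n]$ at which the baseline exceeds $\mu_i+8\varepsilon$. Suppose there is none. Put $M=w_s+\Lambda_{2n}$, and let $n_t$ count the choices of high actions in $(2s,t]$.

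Let $t\in[2s,2n]$. By Lemma 3(b,d), every high action satisfies $x_t(a)\ge\varepsilon N_{2s,t}(a)-CM$. So the largest preference stays above $-CM$. Applying Lemma 3(a) at the last choice of each action, or Lemma 3(d) if it has not been chosen since $2s$, shows that every preference stays above $-CM$. Hence
$$
X_t\ge\varepsilon n_t-CM.\tag{7}
$$
This lower bound on the preferences, with Lemma 3(b,d), also shows that actions with $r(a)<\mu_i$ are chosen at most $CM$ times in $(2s,2n]$.

Next, apply (4) with $\mu=\mu_i$ at a time $t$ in the grid of $n$. Using Lemma 1(b,c), the contributions to the sum are as follows.

- Times $u\le2s$ contribute at most $Cw_s$.
- Later choices of actions with mean $\mu_i$ contribute nothing.
- Later choices of worse actions contribute at most $C$ each, and so at most $CM$ in total.
- Later choices of high actions contribute at most $D(n_t-n_{t-\ell_n})+1$.

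Therefore $X_t\le CM+D(n_t-n_{t-\ell_n})+W_t$. Combining this with (7), at each grid time supplied by (G3) we have
$$D(n_t-n_{t-\ell_n})\ge\varepsilon n_t+c\sqrt{w_n\log n}-CM\ge\varepsilon n_t+1.$$
The last step holds for large $C_1$, because $M\le Cw_s+2\log n$, $w_s\le\sqrt{w_n/C_1}$, and $\log n/w_n\to0$.

So $n_t\ge1$ at the first of these times, and $n_t$ grows by a factor of at least $1+\varepsilon/D$ from each to the next. There are at least $\log^2n$ of them, so $n_{2n}>2n$. This is impossible. ∎

By Lemma 3(c), the hypothesis of Lemma 5 holds for $i=1$ at the first late time. Apply the lemma $m-1$ times, each time with the smallest allowed $n$, and use $w_{4n}\le4w_n$. This gives a late time $s_*$ with
$$
|b_t-\mu_m|\le5\varepsilon\ \text{ for all }t\ge s_*,\qquad
w_{s_*}\le C\big(L+\lambda^{1/\delta}\big)^{2^{m-1}}.\tag{8}
$$

### B.3 Regret after the Baseline Has Settled

Put $g=K/(K-1)$ and $\eta=6\varepsilon/d\le1/(4K)$. For $t\ge s_*$, define
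$$
Q_t=\mathrm{Reg}_t-\mathrm{Reg}_{s_*},\qquad
P_t=\sum_{s_*<u\le t}k(u,t)\Delta(A_u)\in[0,Q_t],\qquad
M_t=w_{s_*}+\Lambda_t.
$$

**Lemma 6.** *For $t>s_*$,*
$$
-W_t\le(g+3\eta)Q_t+CM_t,\tag{9}
$$
$$
(g-2\eta)Q_t\le-W_t+P_t+CM_t\qquad\text{if }A_t\ne a^*,\tag{10}
$$
$$
Q_t\le2K\max_{u\le t}|W_u|+CM_t.\tag{11}
$$
*For any two sub-optimal actions, the values of $\Delta(a)N_{s_*,t}(a)$ differ by at most $2\eta Q_t+CM_t$.*

*Proof.* By (8), (G2) and Lemma 3(d), each $a\ne a^*$ satisfies
$$
|x_t(a)+\Delta(a)N_{s_*,t}(a)|\le\eta\Delta(a)N_{s_*,t}(a)+CM_t.\tag{12}
$$

We claim that $x_t(a)\le x_t(a')+CM_t$ for every $a\ne a^*$ and every $a'$. If $a'$ was last chosen at $v\in(s_*,t]$, then Lemma 3(b,a) gives
$$x_t(a)\le x_v(a)+C\Lambda_t\le x_v(a')+C\Lambda_t=x_t(a')+C\Lambda_t.$$
Otherwise $x_t(a')\ge-Cw_{s_*}$, while $x_t(a)\le CM_t$ by (12). The claim and (12) prove the last assertion of the lemma.

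Let $\bar x_t$ be the average preference of the sub-optimal actions. The claim gives $X_t\ge K\bar x_t-CM_t$. When $A_t\ne a^*$, the claim and Lemma 3(a) also give $X_t\le K\bar x_t+CM_t$. Summing (12) and using $g\le2$, we obtain
$$
X_t\ge-(g+2\eta)Q_t-CM_t,\qquad
X_t\le-(g-2\eta)Q_t+CM_t\ \text{ if }A_t\ne a^*.
$$

On the other hand, $j(u,t)\le\eta$ for late $u$. So (4) with $\mu=\mu_m$ gives
$$W_t-P_t-Cw_{s_*}\le X_t\le W_t-P_t+\eta Q_t+Cw_{s_*}.$$
Comparing these bounds proves (9) and (10). For (11), apply (10) at the last sub-optimal choice in $(s_*,t]$, if there is one, and use $P\le Q$ and $g-1-2\eta\ge1/(2K)$. ∎

## C Proofs of the Bandit Results

### C.1 PROOFS: A Constant Window Does Not Give a Random Walk

*Proof of Proposition 1.* Consider the regular estimator. While $\theta(a)$ leads by at least $\alpha L-1$, the other actions have total probability at most $p=Ke^{1-\alpha L}$. Choosing $a$ then changes the lead by at most $2\alpha p$. So for $1/(2(1+\alpha)p)$ steps, the lead stays above $\alpha L-1$ as long as only $a$ is chosen. The probability that another action is chosen in that time is at most $1/2$.

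For the alternate estimator, Example 1 gives $x_t(a)\ge x_0(a)-1/\beta$ as long as only $a$ is chosen. The other actions then have total probability at most $Ke^{\alpha/\beta-\alpha L}$ at each step. A union bound finishes the proof. ∎

### C.2 PROOFS: Reward Noise Suffices at Every Policy Stepsize

By Lemma 1(a), $\phi_t$ is nondecreasing, $\log(t/w_t)\asymp\log t$, and $\phi_{t-\ell_t}\sim\phi_t$. By (2), $\log t=o(\phi_t)$ and $\phi_t=o(w_t)$. Write $\sigma=\sigma(a^*)$ and $Y^*_t=\sum_{u\le t}k(u,t)z_u(a^*)$.

**Lemma 7.** *Almost surely, $\max_{t\le T}(-Y_t^*)\sim\phi_T$.*

*Proof.* Uniformly over $t-\ell_t\le u\le t$, we have $k(u,t)=\exp(-(1+o(1))(t-u)/w_t)$. Hence $\sum_uk(u,t)^2\sim w_t/2$. We will also use that $\log\mathbb Ee^{\xi z_u(a^*)}\sim\sigma^2\xi^2/2$ as $\xi\to0$.

*Upper bound.* Fix $y>1$ and a small $\chi\in(0,1/4]$. Cut time into consecutive blocks of the form $[t,t+\chi w_t]$. Within a block, $\tilde Y_{t'}=Y^*_{t'}/k(t,t')$ is a martingale with independent increments, and $1-\chi\le k(t,t')\le1$. Its final variance is at most $(1+5\chi)\sigma^2w_t/2$ for large $t$.

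Apply Doob's inequality to $e^{-\xi\tilde Y}$ with $\xi=2y\phi_t/((1+5\chi)\sigma^2w_t)$, which tends to zero. The probability that $-Y^*$ exceeds $y\phi_t$ in the block is at most
$$(t/w_t)^{-(1-o(1))y^2/(1+5\chi)}.$$
For small $\chi$, this is at most $(w_t/t)^{1+\chi}$. The sum over blocks is at most $C\sum_tt^{-1}(w_t/t)^\chi<\infty$, and the Borel–Cantelli lemma applies.

*Lower bound.* We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). If $a_T\to\infty$ and $a_T^{-2}\log\mathbb Ee^{\xi a_TZ_T}\to\xi^2/2$ for all real $\xi$, then $\mathbb P(Z_T\le-ya_T)=e^{-(1+o(1))y^2a_T^2/2}$ for each $y>0$.

Fix $y\in(0,1)$ and $\chi>0$ with $y^2<1-\chi$. Consider the times $t=T-i\ell_T$ for $0\le i<\chi T/\ell_T$. There are $(T/w_T)^{1-o(1)}$ of them, and at each one $w_t\ge(1-\chi)w_T$. The sums
$$F_t=\sum_{t-\ell_T<u\le t}k(u,t)z_u(a^*)$$
are independent and have variances $(1+o(1))\sigma^2w_t/2$.

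Apply the quoted result to the standardized $F_t$, with $a_T=\sqrt{2\log(T/w_T)}=o(\sqrt{w_T})$. It applies along every sequence of choices of $t$. So, uniformly in $t$,
$$\mathbb P(F_t\le-y\phi_T)\ge(T/w_T)^{-y^2/(1-\chi)-o(1)}.$$
The probability that none of these events occurs is therefore at most $e^{-T^c}$ for large $T$. Almost surely, $|Y_t^*-F_t|=o(1)$ uniformly, by Lemma 1(b) and $z_u(a^*)=O(\sqrt{\log u})$. The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem 1.* Let $\lambda$ be the smallest positive integer for which the event of Lemma 2 holds with $\zeta=\delta$. It is finite almost surely, and the path is then good for every $\varepsilon$. By (11) and Lemma 2(iii),
$$
\mathrm{Reg}_T\le C\big(s_*+\sqrt{w_T\Lambda_T}+\Lambda_T\big)=O(\phi_T).\tag{13}
$$

The difference $Y_t-Y_t^*$ involves only the times of sub-optimal choices, and there are $O(\phi_t)$ of these. Writing it as a combination of tail sums, as in Lemma 3, and applying Lemma 2(ii) gives $|Y_t-Y_t^*|=O(\sqrt{\phi_t\log t})=o(\phi_t)$. Also $J_t=o(\phi_t)$ by Lemma 2(iii). Lemma 7 therefore yields
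$$
\max_{t\le T}(-W_t)\sim\phi_T.\tag{14}
$$

For each fixed $\varepsilon$, we have $M_t=o(\phi_t)$ and $Q_t=\mathrm{Reg}_t-O(1)$. Combining (9) with (14) and letting $\varepsilon\to0$ gives $\liminf_T\mathrm{Reg}_T/\phi_T\ge1/g$.

This lower bound limits how much of the regret can be recent. By Lemma 1(b),
$$P_t\le\mathrm{Reg}_t-\mathrm{Reg}_{t-\ell_t}+o(1)\le Q_t-(1/g-o(1))\phi_t.$$
Substituting into (10), at every sub-optimal choice we get
$$(g-1-2\eta)Q_t\le(1-1/g+o(1))\phi_t.$$
The regret is constant between such choices, and $\phi$ is nondecreasing. Letting $\varepsilon\to0$ gives $\limsup_T\mathrm{Reg}_T/\phi_T\le1/g=1-1/K$. By the last assertion of Lemma 6, the $K-1$ sub-optimal actions share this regret equally, up to $o(\phi_T)$.

For the expectation, fix $\varepsilon$. By (13), $\mathrm{Reg}_T/\phi_T\le C(s_*+\lambda)$ for $T\ge2$, and $\mathbb P(\lambda>y)\le e^{-y}$ for positive integers $y$. For a polynomial window, (8) bounds $s_*$ by a polynomial in $\lambda$. For a logarithmic window, $\delta=1/4$, so (8) gives $\log s_*=O(\lambda^{2^{m+1}/p})$. This is $o(\lambda)$ when $p>2^{m+1}$. In both cases $s_*$ is integrable, and dominated convergence applies. ∎

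### C.3 PROOFS: Recovery from Saturation Takes Polynomial Time

Here $w_t=t^\kappa$, $\varepsilon=d/(24K)$ and $\zeta=\delta$. We work on the event of Lemma 2.

*Proof of Theorem 2(1).* By (11) and Lemma 3(d), for $t>s_*$,
$$d\,(t-N_t(a^*))\le\mathrm{Reg}_t\le Ds_*+Ct^\kappa.$$
Hence $\tau\le Cs_*$. The claim follows from (8), since $s_*=w_{s_*}^{1/\kappa}$. ∎

*Proof of Theorem 2(2).* Choose actions $a_1,\dots,a_m$ with $r(a_i)=\mu_i$, so that $a_m=a^*$. Set $x_0(a_i)=-(i-1)L/m$, and start every other preference at $-L$. Take $\lambda=\log L$.

Let $\tau_i$ be the first time an action outside $\{a_1,\dots,a_{i-1}\}$ is chosen. We may assume that $\tau_m\le L^{2^{m-1}/\kappa}$, since otherwise there is nothing to prove. Then $\Lambda_t\le\Lambda:=C\log L$ at all times considered.

For large $L$, (G1) forces $A_{\tau_i}=a_i$. It also shows that, for $i<m$ and $t=\tau_{i+1}-1$,
$$
x_t(a_i)\le x_0(a_{i+1})+C\Lambda\le x_0(a_i)-\frac L{2m}.\tag{15}
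$$

*The first level.* For $i=1$, only $a_1$ has been chosen by time $t$. So (4) gives $x_t(a_1)-x_0(a_1)=\mu_1-b_0+W_t$. By (15) and Lemma 2(iii), $w_t\ge cL^2/\Lambda$. In particular, all times from $\tau_2-1$ onward are late, and their windows are much larger than $L$.

*Later levels.* Let $2\le i<m$ and $t=\tau_{i+1}-1$. Let $v$ be the first time $v\ge\tau_i-1$ with $b_v>\mu_i-2\varepsilon$. By (15) and Lemma 3(b), $v<t$. Lemma 3(c), started at $0$, gives
$$b_v\le\mu_{i-1}+(\mu_i-\mu_{i-1})\frac{N_v(a_i)}{w_v}+2\varepsilon.$$
Hence $N_v(a_i)\ge w_v/2$, and in particular $v\ge\tau_i$. By Lemma 3(b),
$$
x_v(a_i)\ge-L+\varepsilon w_v/2-C\Lambda\ge\varepsilon w_v/4.\tag{16}
$$

Lemma 4, applied at level $i-1$ with $s=\tau_i$ and $t_0=v$, shows that $b_u\ge\mu_{i-1}+2\varepsilon$ for all $u\ge v$. The preference of $a^*$ has not moved by time $t$. So by Lemma 3(a), the chosen action always has preference at least $-L-C\Lambda$. Lemma 3(b,d) now shows that $a_1,\dots,a_{i-1}$ are chosen at most $Cw_v$ times in $(v,t]$.

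For $v<u\le t$, (3) gives $b_{u-1}\le\mu_i+Y_{u-1}/w_{u-1}$. So each choice of $a_i$ adds at least $z_u-Y_{u-1}/w_{u-1}$ to its preference. By Lemma 1(d), these quantities sum to $W_t-W_v$ over all of $(v,t]$. By Lemma 2(ii,iii), the at most $Cw_v$ terms that belong to other actions contribute at most $C\sqrt{w_v\Lambda}$ in absolute value. With (15) and (16), this gives
$$0\ge x_t(a_i)\ge\varepsilon w_v/4-C\sqrt{w_t\Lambda}.$$

Therefore $w_{\tau_{i+1}}/\Lambda\ge c\,(w_{\tau_i}/\Lambda)^2$. Starting from $w_{\tau_2}/\Lambda\ge c(L/\Lambda)^2$, we get $w_{\tau_m}\ge c(L/\log L)^{2^{m-1}}$. Action $a^*$ is not chosen before $\tau_m=w_{\tau_m}^{1/\kappa}$. ∎

## D PROOFS: Alternate Actor-Critic for MDPs

Each state runs algorithm (1), with rewards that are perturbed by the critic's error in the next layer. We first show that such perturbations are harmless.

**Proposition 2.** *Let $w_t=t^\kappa$, and suppose that algorithm (1) receives the rewards $r(A_t)+z_t+\rho_t$. Here the process is adapted to a filtration, and the variables $z_t(a)$ are independent of the past and of $A_t$. Suppose that $|\rho_t|\le BN_t(A_t)^{-\gamma}$ for some $\gamma>\kappa/2$ and an almost surely finite random $B$. Then the almost sure conclusions of Theorem 1 hold, and $|b_t-r(a^*)|=O(t^{-\kappa/2}\sqrt{\log t})$.*

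*Proof.* We may assume that $\gamma<\kappa$. Choose $\zeta<\min\{\delta,\gamma-\kappa/2\}$. The proof of Lemma 2 is unchanged for the noise $z$, so almost surely its event holds for some $\lambda$. Below, $O(\cdot)$ may depend on the path. Define
$$Y_t^\rho=\sum_{u\le t}k(u,t)|\rho_u|,\qquad J_t^\rho=\sum_{u\le t}j(u,t)|\rho_u|.$$

We first check that the path is good with $z+\rho$ in place of $z$. Condition (G1) is unaffected. Since $\rho_t\to0$, condition (G2) holds after $\lambda$ is increased.

The $N$th choice of an action occurs at a time $u\ge N$. Hence, by Lemma 1(c),
$$
J_t^\rho\le CB\sum_{N\le t}N^{\kappa-1-\gamma}=o(\sqrt{w_t}),\qquad
\sum_{u\le t}|\rho_u|=O(t^{1-\gamma}).
$$
At a time $t$ in the grid of $n$, Lemma 1(b) gives $Y_t^\rho\le\sum_{t-\ell_n<u\le t}|\rho_u|+o(1)$. These intervals are disjoint. So the number of grid times with $Y_t^\rho>\sqrt{w_n}$ is $O(n^{1-\gamma-\kappa/2})=o(n^{1-\zeta}/w_n)$.

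For large $n$, at least half of the dips in Lemma 2(iv) therefore survive the perturbation, with $c$ halved. Condition (G3) follows after $\lambda$ is increased once more.

Section B now applies. By (11) and Lemma 3(d), $\mathrm{Reg}_t=O(w_t)$, so $N_t(a^*)\sim t$. Optimal choices thus contribute $O(w_tt^{-\gamma})=o(\phi_t)$ to $Y_t^\rho$. The other choices contribute $o(\mathrm{Reg}_t)+O(1)$, since $\rho_t\to0$.

Inequality (11) now gives $\mathrm{Reg}_T\le O(\phi_T)+o(\mathrm{Reg}_T)$. Hence $\mathrm{Reg}_T=O(\phi_T)$ and $Y_t^\rho+J_t^\rho=o(\phi_t)$. So (14) holds for the perturbed noise, and the almost sure part of the proof of Theorem 1 goes through unchanged. Finally, (3) gives
$$|b_t-r(a^*)|\le\frac{|Y_t|+Y_t^\rho+\mathrm{Reg}_t}{w_t}=O(\phi_t/w_t),$$
where $Y_t$ is the filter of $z$ alone. ∎

*Proof of Theorem 3.* Give each state an independent table. Its $t$th row holds a uniform variable for action selection and an independent sample $(R,S')$ for each action. The $t$th visit to the state uses row $t$.

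Fix a state $s$. Let $\mathcal F_t$ be generated by the start states, the tables of all other states, and the first $t$ rows of the table of $s$. Then $\mathcal F_t$ determines the run until visit $t+1$ to $s$, or the whole run if there is no such visit.

Indexed by visits, the updates at $s$ are exactly algorithm (1), with $b=\hat v(s)$ and
$$r(a)=q_*(s,a),\qquad z_t=R+v_*(S')-q_*(s,A_t),\qquad \rho_t=\hat v(S')-v_*(S').$$
If $s$ is visited only finitely often, continue this process on the remaining rows with $\rho_t=0$. The continued process is still adapted to $(\mathcal F_t)$.

We show by backward induction on the layer $h$ that Proposition 2 applies to this process with $\kappa=\kappa_h$. In layer $H$, we have $\rho_t=0$.

For $h<H$, choose $\gamma\in(\kappa_h/2,\kappa_{h+1}/2)$. By the induction hypothesis, there is an almost surely finite $B'$ such that every state $s'$ in layer $h+1$ satisfies
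$$|\hat v(s')-v_*(s')|\le B'(1+n)^{-\gamma}$$
after $n$ visits. At the $N$th transition from $(s,a)$ to $s'$, the state $s'$ has already been visited at least $N-1$ times. Hence $|\rho_t|\le B'N^{-\gamma}$.

The successive next states from $(s,a)$ are i.i.d. By the strong law of large numbers, there is a random $c'>0$ such that $N\ge c'N_t(a)$ at all such transitions. This is the bound that Proposition 2 requires, and the induction is complete.

Proposition 2 gives the stated action counts and the convergence of $\hat v(s)$ at every state that is visited infinitely often. In particular, every action is chosen infinitely often at such a state. By forward induction on the layers, every reachable state is visited infinitely often. Each state is visited at most $T$ times in $T$ episodes, so summing over states gives the bound on the total gap. ∎
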